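# Discrete Diffusion Schrödinger Bridge Matching Converges Geometrically, and in Polynomially Many Iterations from a Product Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schrödinger Bridge (SB) connects two distributions without paired data. On discrete domains it is computed by Iterative Markovian Fitting (IMF) with continuous-time Markov chains. The convergence theorem for this procedure gives no rate, and the known rate for its discrete-time variant deteriorates exponentially with the dimension. We first show that every iteration contracts the Kullback–Leibler divergence to the SB by an explicit factor, uniformly over marginals and initial couplings. Our main result concerns the reference process used for graphs, which has $D$ independent sites. From a product prior to an arbitrary dataset of $N$ points, the number of iterations is polynomial in $D$ and $N$ at every noise level. For binary sites, $O(N^2D^3\log(D/\varepsilon))$ iterations reach divergence $\varepsilon$. Two lower bounds show that neither the power of $D$ nor the power of $N$ can be removed from the contraction factor.

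## 1 Introduction

Many generative tasks ask for a transport between two distributions that changes each sample as little as possible. The Schrödinger Bridge (SB) formalizes this as the process with the prescribed endpoint laws that is nearest to a reference process in Kullback–Leibler (KL) divergence (Léonard, 2014). Iterative Markovian Fitting (IMF) approaches it by alternating two projections (Peluchetti, 2023; Shi et al., 2023).

Kim et al. (2025) carried IMF over to continuous-time Markov chains (CTMCs), under the name Discrete Diffusion Schrödinger Bridge Matching (DDSBM). They applied it to graph transformation and to graph generation from a noise prior. Their main theorem (Theorem 3.3 there) states that the divergence to the SB does not increase and that the iterates converge in law.

Each iteration trains a neural network, so the number of iterations matters. Moreover, a graph with $D$ node and edge variables has at least $2^D$ states. A useful bound must therefore depend on $D$ and not on the number of states.

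This paper makes three contributions.

- We strengthen the theorem of Kim et al. to geometric contraction in KL, with a factor that can be bounded in terms of the reference process alone (Theorem 3.3).
- For their graph process, we prove that polynomially many iterations suffice from a product prior to any dataset, at any noise level and from any initial coupling (Theorem 4.2).
- We prove that a power of the dimension and a power of the dataset size are both unavoidable in the contraction factor (Theorem 5.1).

## 2 Related Works

**IMF in Discrete Spaces.** Ksenofontov and Korotin (2025) prove convergence of IMF on a finite time grid. The closest result to ours is the geometric rate of Sokolov and Korotin (2025) in that setting. For fully supported marginals and $L$ interior grid times, their factor is $1-(\varepsilon_q^{L+2}\varepsilon_\Gamma\varepsilon_\Xi)^3/4$. Here $\varepsilon_q$ is the least probability of a bridge path, and $\varepsilon_\Gamma,\varepsilon_\Xi$ are the least masses of the marginals. This factor tends to $1$ as the grid is refined, and it exceeds $1-8^{-D}$ on $D$ sites. It also does not cover empirical targets without full support. Pham et al. (2026) analyze discrete flow matching, which uses a single Markov projection.

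**IMF in Continuous Spaces.** Gentiloni Silveri et al. (2025) obtain geometric rates for diffusions with strongly or weakly log-concave marginals and a long enough horizon. Kholkin et al. (2024) treat Gaussian marginals. We use neither convexity nor a restriction on the horizon.

**Monotone Sets.** Ding and Mossel (2014) showed that large monotone subsets of the hypercube have no bottleneck. Fei and Ferreira Pinto Jr. (2025) proved a Poincaré inequality for such sets, and Chang et al. (2025) gave a proof by induction on coordinates. This phenomenon drives our main theorem. Our Lemma A.3 also proceeds one coordinate at a time, but it allows approximate monotonicity, weights, and larger alphabets. For larger alphabets it resembles reverse hypercontractivity (Mossel et al., 2013).

## 3 Theoretical Background

### 3.1 Schrödinger Bridge Problem over Discrete Space

Let $\mathcal X$ be finite. The reference $\mathbb Q$ is a CTMC on $[0,\tau]$ with positive initial law, continuous rates $A_t$, and transition probabilities $P_{s:t}$. Write $P=P_{0:\tau}$. We assume irreducibility in the form
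$$P_{s:t}(x,y)>0\qquad\text{for all }s<t\text{ and }x,y\in\mathcal X. \tag{1}$$

Let $\Gamma$ and $\Xi$ be distributions with supports $S_0$ and $S_\tau$. The SB $\mathbb P^{\rm SB}$ minimizes $D_{\rm KL}(\mathbb P\Vert\mathbb Q)$ subject to $\mathbb P_0=\Gamma$ and $\mathbb P_\tau=\Xi$. It is unique and has the form
$$\mathbb P^{\rm SB}=\pi^{\rm SB}\mathbb Q_{\cdot|0,\tau},\qquad \pi^{\rm SB}(x,y)=f^*(x)P(x,y)g^*(y), \tag{2}$$
where $f^*,g^*\ge0$ have supports $S_0,S_\tau$. Conversely, a coupling of this form is the SB coupling of its own marginals (Sinkhorn, 1967; Léonard, 2014).

Positivity of $P$ alone would not ensure that IMF converges to the SB. On $\{0,1\}^2$, let the first bit move only before time $\tau/2$ and the second only afterwards, so that $X_{\tau/2}=(X^1_\tau,X^2_0)$. Reweight $\mathbb Q$ by a positive function of $X_{\tau/2}$ that does not factor over the two bits. The result is Markov and has the bridges of $\mathbb Q$, but it is not of the form (2).

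### 3.2 Geometric Convergence of Iterative Markovian Fitting

**Definition 3.1.** (Reciprocal Projection)
For a path measure $M$, set $\Pi_{\mathcal R}(M)=M_{0,\tau}\mathbb Q_{\cdot|0,\tau}$.

**Definition 3.2.** (Markov Projection)
For $\Lambda=\pi\mathbb Q_{\cdot|0,\tau}$, let $M=\Pi_{\mathcal M}(\Lambda)$ be the chain started from $\Lambda_0$ with rates
$$A^M_t(z,z')=A_t(z,z')\,\mathbb E_\Lambda\!\left[\frac{P_{t:\tau}(z',X_\tau)}{P_{t:\tau}(z,X_\tau)}\,\middle|\,X_t=z\right],\qquad z'\ne z. \tag{3}$$

Kim et al. (2025, Proposition B.2) identify this chain as the Markov minimizer of $D_{\rm KL}(\Lambda\Vert\cdot)$. Given any coupling $\pi^{(0)}$ of $\Gamma$ and $\Xi$, IMF is the sequence
$$\Lambda^{(0)}=\pi^{(0)}\mathbb Q_{\cdot|0,\tau},\qquad \Lambda^{(2n+1)}=\Pi_{\mathcal M}(\Lambda^{(2n)}),\qquad \Lambda^{(2n+2)}=\Pi_{\mathcal R}(\Lambda^{(2n+1)}).$$
We denote the error after $n$ iterations and the time-$t$ law of a reference bridge by
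$$K_n=D_{\rm KL}(\Lambda^{(2n)}\Vert\mathbb P^{\rm SB}),\qquad b_t(z|x,y)=\frac{P_{0:t}(x,z)P_{t:\tau}(z,y)}{P(x,y)}.$$

**Theorem 3.3.** (Contraction of Iteration)
*Let*
$$\delta=\sup_{0<t<\tau}\ \sum_{z\in\mathcal X}\ \min_{x\in S_0,\,y\in S_\tau}b_t(z|x,y)>0.$$
*For every initial coupling, $K_0\le\log(1/\min P)$, and for every $n\ge0$,*
$$K_{n+1}\le D_{\rm KL}(\Lambda^{(2n+1)}\Vert\mathbb P^{\rm SB})\le(1-\delta)K_n .$$

Taking the minimum over all of $\mathcal X^2$ gives one factor valid for all marginals. By Pinsker's inequality, the path measures also converge geometrically in total variation. The proof applies on a time grid too, where $\delta\ge|\mathcal X|\varepsilon_q$ improves the rate of Sokolov and Korotin. All proofs are in Appendix A.

## 4 Methods

The overlap $\delta$ may be exponentially small in the dimension. We first estimate it for graphs (Section 4.1), and then state a bound that does not depend on it (Section 4.2).

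### 4.1 The Reference Process on Graphs

Let $\mathcal X=\prod_{i=1}^D\mathcal X_i$ with $|\mathcal X_i|\ge2$. Each site holds the type of one node or one edge. Following Kim et al. (2025), the sites evolve independently with kernels
$$P^i_{s:t}(a,b)=\frac{\bar\alpha(t)}{\bar\alpha(s)}\mathbf 1_{a=b}+\Big(1-\frac{\bar\alpha(t)}{\bar\alpha(s)}\Big)m_i(b). \tag{4}$$
The schedule $\bar\alpha$ is $C^1$ and strictly decreasing, with $\bar\alpha(0)=1$ and $\bar\alpha(\tau)=\alpha\in(0,1)$. The distributions $m_i$ satisfy $m_i(b)\ge m_*>0$. Put
$$\kappa=\frac1{(1-\alpha)m_*}>2,$$
so that all entries of $P^i=P^i_{0:\tau}$ lie in $[1/\kappa,1]$. Let $d$ be the Hamming distance, which counts node and edge edits.

**Corollary 4.1.** (Bounded Edit Radius)
*If some $\bar x,\bar y$ satisfy $d(x,\bar x)+d(y,\bar y)\le R$ on $S_0\times S_\tau$, then $\delta\ge(2\kappa^2)^{-R}$, whatever the value of $D$.*

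### 4.2 From a Product Prior to Arbitrary Data

In graph generation, $\Gamma$ is a product distribution such as $\bigotimes_i m_i$. Then $R\ge D$, and Corollary 4.1 gives only an exponential bound. Our main theorem replaces it by a polynomial one.

**Theorem 4.2.** (Polynomial Iteration Complexity)
*Let $\mathbb Q$ be given by (4). Let $\Gamma=\bigotimes_i\mu_i$ with all $\mu_i(a)\ge m_*$. Let $\Xi$ be any distribution whose atoms have mass at least $1/N$, for example the empirical law of $N$ graphs. There is an absolute constant $c$ such that the following hold with $C=\kappa^c$, for every initial coupling and every $\varepsilon\in(0,1)$.*

*(a) If all sites are binary, then*
$$K_{n+1}\le\Big(1-\frac1{CN^2D^3}\Big)K_n\qquad(n\ge0).$$
*In particular, $K_n\le\varepsilon$ once $n\ge CN^2D^3\log\big((D\log\kappa)/\varepsilon\big)$.*

*(b) For arbitrary alphabets, $K_n\le\varepsilon$ once $n\ge(CN^2D^2/\varepsilon)^{2+1/m_*}$.*

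Part (a) covers the generation of simple graphs from an Erdős–Rényi prior. Nothing is assumed about how the data points are arranged. The dependence on the inverse noise level $1/(1-\alpha)$ is also polynomial.

The proof shows that a coupling $\pi$ on which one iteration makes little progress must be close to the SB.

1. We look at a time by which only $O(1)$ sites have moved. Little progress then means that $\pi$ nearly has the form (2) on pairs of neighboring initial states.
2. The product structure of $\Gamma$ lets us integrate these local relations into one function of $x$.
3. Under (2), copying a letter of $y$ into $x$ can only increase $\pi(y|x)$. The initial states sent to $y$ therefore behave like a monotone set of mass at least $1/N$. This allows the local relations to be glued into one factor $g(y)$.

## 5 Results and Discussions

The dependence on both $D$ and $N$ is necessary.

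**Theorem 5.1.** (Lower Bounds)
*Take binary sites, uniform $m_i$, uniform $\Gamma$, and $\bar\alpha(t)=e^{-t}$.*

*(a) For each $\tau>0$ there is $c>0$ such that, for all large $D$, some two-point target with $N=2$ and some initial coupling give $K_n\ge1/8$ for all $n\le c\sqrt{D/\log D}$.*

*(b) There are absolute constants $\tau,c,c'>0$ such that, for infinitely many $D$, some target with $N\le e^{c'D}$ and some initial coupling give $K_1\ge(1-e^{-cD})K_0>0$.*

In part (b), $e^{-cD}\le N^{-c/c'}$. Hence the term $N^2D^3$ in Theorem 4.2(a) cannot be replaced by $N^{o(1)}$ times any polynomial in $D$.

**Table 1: Guarantees for the process (4),** with $\alpha$ and $m_*$ fixed and logarithmic factors omitted.

| Result | Setting | Bound on iterations |
|---|---|---|
| Kim et al. (2025) | continuous time | none |
| Sokolov and Korotin (2025) | time grid, full supports | exponential in $D$ and in the grid size |
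| Corollary 4.1 | edit radius $R$ | $e^{O(R)}$ |
| Theorem 4.2(a) | product prior, binary sites | $N^2D^3$ |
| Theorem 4.2(b) | product prior, any alphabets | $(ND/\varepsilon)^{O(1)}$ |

## 6 Discussion

IMF with an irreducible CTMC always contracts in KL. From a product prior, it needs only polynomially many iterations despite the exponential number of states.

Like the theorem of Kim et al., our results concern exact projections. They do not model learning error or the permutation matching step of DDSBM, and $N$ counts labelled graphs. The exponents in our upper and lower bounds do not match. We also do not know whether the geometric bound of Theorem 4.2(a) holds for larger alphabets.

## A Propositions and Proofs

### A.1 Notations

Fix a coupling $\pi$ of $\Gamma$ and $\Xi$, and write
$$\Lambda=\pi\mathbb Q_{\cdot|0,\tau},\qquad M=\Pi_{\mathcal M}(\Lambda),\qquad F=D_{\rm KL}(\Lambda\Vert M),$$
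$$K=D_{\rm KL}(\Lambda\Vert\mathbb P^{\rm SB})=D_{\rm KL}(\pi\Vert\pi^{\rm SB}).$$
Sums over endpoint pairs $(x,y)$ run over $S_0\times S_\tau$.

Let $\Phi(a,b)=a\log(a/b)-a+b$, with $\Phi(0,b)=b$ and $\Phi(a,0)=\infty$ for $a>0$. This function is homogeneous of degree one. We use the standard comparison (cf. Birgé and Massart, 1998)
$$(\sqrt a-\sqrt b)^2\le\Phi(a,b)\le(2+\log R)(\sqrt a-\sqrt b)^2, \tag{5}$$
where the upper bound requires $a\le Rb$ and $R\ge1$.

To check (5), put $a/b=u^2$. The lower bound is $\log u\ge1-1/u$. For $u\le1$, the upper bound follows from $2\log u\le3-4/u+1/u^2$, which is verified by differentiation. For $u\ge1$, it follows from $2(2u-1)\log u\le(3u-1)(u-1)$, a consequence of $2\log u\le u-1/u$.

### A.2 Markov Projection

The identity in part (ii) below is due to Peluchetti (2023) and Shi et al. (2023) for diffusions, and to Kim et al. (2025) for CTMCs. We include a proof because the rates (3) may blow up at time $\tau$.

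**Lemma A.1.** *(i) The chain $M$ is well defined on $[0,\tau]$, and $M_t=\Lambda_t$ for all $t$. Also $M_{0,t}>0$ on $S_0\times\mathcal X$ for $0<t<\tau$. Under both $\Lambda$ and $M$, the expected number of jumps from $z$ to $z'$ per unit time is*
$$J_t(z,z')=\sum_{x,y}\pi(x,y)\frac{P_{0:t}(x,z)A_t(z,z')P_{t:\tau}(z',y)}{P(x,y)}. \tag{6}$$

*(ii) We have $D_{\rm KL}(\Pi_{\mathcal R}(M)\Vert\mathbb P^{\rm SB})\le D_{\rm KL}(M\Vert\mathbb P^{\rm SB})=K-F$.*

*Proof.* (i) The density $d\Lambda/d\mathbb Q$ is a bounded function of the endpoints. The Markov property of $\mathbb Q$ therefore gives (6) for $\Lambda$. For $0<t<\tau$ we have $\Lambda_t>0$, and (3) reads $A^M_t(z,z')=J_t(z,z')/\Lambda_t(z)$.

Fix $T<\tau$. By (1), the conditional expectation in (3) is bounded above and away from zero on $(0,T]$. So $M$ exists on $[0,T]$ and, given $X_0$, is equivalent to $\mathbb Q$ there. This gives the positivity claim.

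Counting jumps gives $\partial_t\Lambda_t(z)=\sum_{z'\ne z}(J_t(z',z)-J_t(z,z'))$, which is the forward equation for $A^M$. By uniqueness, $M_t=\Lambda_t$ for $t<\tau$, so (6) also holds for $M$. Since $J$ is bounded, $M$ almost surely makes finitely many jumps on $[0,\tau)$. Setting $X_\tau=X_{\tau-}$ completes the construction and gives $M_\tau=\Xi$.

(ii) By (2), $\mathbb P^{\rm SB}$ is the chain with rates $A^{\rm SB}_t(z,z')=A_t(z,z')\,P_{t:\tau}g^*(z')/P_{t:\tau}g^*(z)$. On $[0,T]$, Girsanov's formula for jump processes (Brémaud, 1981) gives
$$\log\frac{dM}{d\mathbb P^{\rm SB}}=\sum_{t\le T:\,X_{t-}\ne X_t}\log\frac{A_t^M}{A_t^{\rm SB}}(X_{t-},X_t)+\int_0^T(A^M_t-A^{\rm SB}_t)(X_t,X_t)\,dt .$$
The summands and the integrand are bounded. By (i), this variable has the same mean under $\Lambda$ and $M$. Hence
$$D_{\rm KL}(\Lambda\Vert\mathbb P^{\rm SB})=D_{\rm KL}(\Lambda\Vert M)+D_{\rm KL}(M\Vert\mathbb P^{\rm SB})$$
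for the restrictions to $[0,T]$. Now let $T\uparrow\tau$. KL divergence is continuous along increasing $\sigma$-fields, and none of the three measures jumps at $\tau$, so the identity holds on $[0,\tau]$. The inequality in (ii) is data processing for the endpoint map. ∎

### A.3 Proof of Theorem 3.3 and Corollary 4.1

**Lemma A.2.** *(i) If $\sigma(x,y)=f(x)P(x,y)g(y)$ with $f,g\ge0$, then $K\le\sum_{x,y}\Phi(\pi(x,y),\sigma(x,y))$.*

*(ii) For $0<t<\tau$ there are functions $\sigma_z(x,y)=f_z(x)P(x,y)g_z(y)$, with $f_z>0$ on $S_0$ and $g_z\ge0$ not identically zero on $S_\tau$, such that*
$$F\ge\sum_z\sum_{x,y}b_t(z|x,y)\,\Phi\big(\pi(x,y),\sigma_z(x,y)\big). \tag{7}$$

*Proof.* (i) If $f$ vanishes somewhere on $S_0$, or $g$ somewhere on $S_\tau$, the sum is infinite. Otherwise $\log(\pi^{\rm SB}/\sigma)$ is a function of $x$ plus a function of $y$, so it has the same mean under $\pi$ and $\pi^{\rm SB}$. Therefore $\sum\Phi(\pi,\sigma)=K+\sum\Phi(\pi^{\rm SB},\sigma)\ge K$.

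(ii) Take
$$f_z(x)=\frac{M_{0,t}(x,z)}{P_{0:t}(x,z)},\qquad g_z(y)=\frac{M(X_\tau=y\mid X_t=z)}{P_{t:\tau}(z,y)}.$$
Since $M$ is Markov, $M_{0,t,\tau}(x,z,y)=b_t(z|x,y)\sigma_z(x,y)$. Also $\Lambda_{0,t,\tau}(x,z,y)=b_t(z|x,y)\pi(x,y)$. By homogeneity, the right side of (7) equals $D_{\rm KL}(\Lambda_{0,t,\tau}\Vert M_{0,t,\tau})$, which is at most $F$. ∎

*Proof of Theorem 3.3.* All terms in (7) are nonnegative. As in the perturbation argument of Holley and Stroock (1987), we may replace $b_t(z|x,y)$ by its minimum over $x,y$. Applying Lemma A.2(i) for each $z$ gives $F\ge\delta K$, and Lemma A.1(ii) gives the contraction. The bound on $K_0$ is Lemma A.2(i) with $f=\Gamma$ and $g=1$. ∎

On a time grid, $\log(dM/d\mathbb P^{\rm SB})$ is a sum of functions of consecutive pairs of states, and $\Lambda$ and $M$ agree on each such pair. So Lemma A.1(ii) holds there as well, and the same proof applies with $t$ an interior grid time.

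*Proof of Corollary 4.1.* Choose $t$ with $\bar\alpha(t)=\sqrt\alpha$. The entries of $P^i_{0:t}$ and $P^i_{t:\tau}$ then lie in $[1/(2\kappa),1]$. Changing one letter of $x$ or $y$ thus changes $b_t(z|x,y)$ by a factor of at most $2\kappa^2$. Hence $b_t(z|x,y)\ge(2\kappa^2)^{-R}b_t(z|\bar x,\bar y)$ on $S_0\times S_\tau$. Sum over $z$. ∎

### A.4 A Determinant Inequality for Almost Monotone Vector Fields

Let $X\sim\mu=\bigotimes_i\mu_i$, where all $\mu_i(a)\ge m_*$. In this subsection and the next, subscripts on $X$ denote sites. Write $x^{i,a}$ for $x$ with its $i$-th letter replaced by $a$.

**Lemma A.3.** *Fix $y\in\mathcal X$ and a map $v:\mathcal X\to\mathbb R^2$ with $|v|\le1$. Put*
$$e_i(x)=\min_{0\le\lambda\le1}\big|v(x)-\lambda v(x^{i,y_i})\big|,\qquad \eta=\sum_i\mathbb E\,e_i(X)^2,\qquad W=\mathbb E\,v(X)v(X)^\top .$$

*(a) If all sites are binary, then $\det W\le27\eta$.*

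*(b) In general, $(\det W)^{2+1/m_*}\le16D\eta$.*

*Proof.* Consider the martingale $W_i=\mathbb E[vv^\top\mid X_1,\dots,X_i]$. Its values are positive semidefinite with trace at most $1$, and $W_0=W$, $\det W_D=0$. Fix $i$ and condition on $X_1,\dots,X_{i-1}$. Let $W^a$ be the value of $W_i$ when $X_i=a$, and let $W^+=W^{y_i}$.

**(a)** We follow $B(U)=(1+\operatorname{tr}U)\det U$ along the martingale. Let $W^-$ correspond to the letter other than $y_i$, and let $\epsilon^2$ be the conditional mean of $e_i^2$ given that letter. For a unit vector $\xi$ we have $|\xi\cdot v(x)|\le|\xi\cdot v(x^{i,y_i})|+e_i(x)$. Since $\mu$ is a product, the triangle inequality in $L^2$ gives
$$\sqrt{\xi^\top W^-\xi}\le\sqrt{\xi^\top W^+\xi}+\epsilon. \tag{8}$$

Put $\Delta=W^+-W^-$, $\theta=\mu_i(y_i)$ and $\beta(s)=B(W^-+s\Delta)$. Because $\beta$ is a cubic polynomial,
$$\theta\beta(1)+(1-\theta)\beta(0)-\beta(\theta)=\theta(1-\theta)\,\tfrac12\beta''(s_0),\qquad s_0=\frac{1+\theta}3\le\frac23 .$$
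Choose an orthonormal basis in which $\Delta=\operatorname{diag}(\delta_1,\delta_2)$, and let $U=W^-+s_0\Delta$. Expanding $B(U+h\Delta)$ in $h$ gives
$$\tfrac12\beta''(s_0)=(1+2\operatorname{tr}U)\,\delta_1\delta_2+U_{22}\delta_1^2+U_{11}\delta_2^2 .$$

This is nonnegative if $\delta_1\delta_2\ge0$. Otherwise, order the basis so that $\delta_2<0<\delta_1$. By (8) and $U_{22}\ge W^-_{22}/3$,
$$|\delta_2|=W^-_{22}-W^+_{22}\le2\epsilon\sqrt{W^-_{22}}\le2\epsilon\sqrt{3U_{22}} .$$
Therefore
$$\tfrac12\beta''(s_0)\ge U_{22}\delta_1^2-6\sqrt3\,\epsilon\,\delta_1\sqrt{U_{22}}\ge-27\epsilon^2 .$$
Averaging over the conditioning gives $\mathbb EB(W_{i-1})\le\mathbb EB(W_i)+27\,\mathbb Ee_i^2$. Summing over $i$ yields $\det W\le B(W)\le27\eta$.

**(b)** We follow $\det^p$, where $p=1+1/(2m_*)\ge2$.

First consider positive semidefinite matrices $U^a\preceq W^+$ with $U^{y_i}=W^+$. Let $U=\sum_a\mu_i(a)U^a$, and write $u_a,u,u_+$ for the determinants of $U^a,U,W^+$. The determinant is a quadratic form on $2\times2$ matrices, so
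$$\sum_a\mu_i(a)u_a-u=\sum_a\mu_i(a)\det(W^+-U^a)-\det(W^+-U)\ge-(\sqrt{u_+}-\sqrt u)^2 .$$
The last step uses Minkowski's determinant inequality, $\sqrt{u_+}\ge\sqrt u+\sqrt{\det(W^+-U)}$.

By convexity, $u_a^p\ge u^p+pu^{p-1}(u_a-u)$. For $a=y_i$ we have $u_+\ge u$, and Taylor's formula improves this lower bound by
$$\tfrac{p(p-1)}2u^{p-2}(u_+-u)^2\ge2p(p-1)u^{p-1}(\sqrt{u_+}-\sqrt u)^2 .$$
Consequently,
$$\sum_a\mu_i(a)u_a^p-u^p\ge pu^{p-1}(\sqrt{u_+}-\sqrt u)^2\big(2m_*(p-1)-1\big)=0. \tag{9}$$

Now define $U^a$ like $W^a$, with $v(x)$ replaced by its nearest point $\lambda v(x^{i,y_i})$, $0\le\lambda\le1$. These matrices satisfy the assumptions just used. The operator norm of $U^a-W^a$ is at most twice the conditional mean of $e_i$ given $X_i=a$.

On positive semidefinite matrices of trace at most $1$, the determinant is at most $1/4$ and is $1$-Lipschitz in operator norm. So $\det^p$ is $1$-Lipschitz as well, and (9) gives
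$$\mathbb E(\det W_{i-1})^p\le\mathbb E(\det W_i)^p+4\,\mathbb Ee_i .$$
Summing over $i$ and applying Cauchy–Schwarz, $(\det W)^p\le4\sqrt{D\eta}$. Squaring proves (b). ∎

### A.5 Proof of Theorem 4.2

Here $\Gamma=\mu$, and $C$ denotes a quantity bounded by an absolute power of $\kappa$, which may change from line to line. Let $X^{(i)}$ be $X$ with site $i$ resampled independently from $\mu_i$. For a function $h$ of two states, write
$$\langle h\rangle_i=\mathbb E\,h(X,X^{(i)}),\qquad \langle h\rangle=\sum_i\langle h\rangle_i .$$
For nonzero Euclidean vectors we write $\hat a=a/|a|$ and use
$$|\hat a-\hat b|\le2|a-b|/|a|. \tag{10}$$

Define unit vectors and diagonal matrices, indexed by $y\in S_\tau$, by
$$\phi_x(y)=\sqrt{\pi(y|x)},\qquad T_{x,x'}=\operatorname{diag}\Big(\sqrt{P(x',y)/P(x,y)}\Big).$$
When $d(x,x')\le1$, the diagonal entries of $T_{x,x'}$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. For such pairs put
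$$\omega(x,x')=\log|T_{x,x'}\phi_x|,\qquad r(x,x')=\phi_{x'}-e^{-\omega(x,x')}T_{x,x'}\phi_x .$$
The residual $r$ vanishes when $\pi$ has the form (2).

**Lemma A.4.** (Local Residuals) *We have $\langle|r|^2\rangle\le64\kappa^3DF$.*

*Proof.* Let $u=1/(2\kappa D)$. Since $u<1-\alpha$, there is $t\in(0,\tau)$ with $\bar\alpha(t)=1-u$. The Chapman–Kolmogorov equation gives $P^i(a,b)=(1-u)P^i_{t:\tau}(a,b)+u\,m_i(b)$. Hence $P^i_{t:\tau}\ge(1-u\kappa)P^i$ entrywise, and so $P_{t:\tau}\ge P/2$.

Also $P_{0:t}(z,z)\ge1/2$, and $P_{0:t}(x,z)\ge u/(2\kappa)$ when $d(x,z)=1$. It follows that, for all $y$,
$$b_t(z|z,y)\ge\frac14,\qquad b_t(z|x,y)\ge\frac1{8\kappa^3D}\quad\text{if }d(x,z)=1 .$$

Take $\sigma_z$ from Lemma A.2 and set $\psi_{z,x}(y)=\sqrt{\sigma_z(x,y)/\mu(x)}$. By (5) and (7),
$$F\ge\frac14\sum_z\mu(z)|\phi_z-\psi_{z,z}|^2+\frac1{8\kappa^3D}\sum_{d(x,z)=1}\mu(x)|\phi_x-\psi_{z,x}|^2. \tag{11}$$
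The vector $\psi_{z,x}$ is nonzero and is a positive multiple of $T_{z,x}\psi_{z,z}$. Two applications of (10) give
$$|r(z,x)|=\big|\phi_x-\widehat{T_{z,x}\phi_z}\big|\le2|\phi_x-\psi_{z,x}|+2\kappa|\phi_z-\psi_{z,z}| .$$
In $\langle\cdot\rangle$, a pair $(z,x)$ differing at site $i$ has weight $\mu(z)\mu_i(x_i)\le\mu(x)$. The pairs starting at $z$ have total weight at most $D\mu(z)$. Square the last bound, sum with these weights, and compare with (11). ∎

**Lemma A.5.** (Global Potential) *There is $V:\mathcal X\to\mathbb R$ such that $\zeta(x,x')=\omega(x,x')-V(x')+V(x)$ satisfies $\langle\zeta^2\rangle\le CD\langle|r|^2\rangle$.*

*Proof.* Write $\mathcal E_i=\langle|r|^2\rangle_i$.

*Short walks.* Consider a walk $x_0,x_1,x_2$ whose steps change at most one site each, and let $\Sigma=\omega(x_0,x_1)+\omega(x_1,x_2)$. Since $T_{x_1,x_2}T_{x_0,x_1}=T_{x_0,x_2}$,
$$\big|\phi_{x_2}-e^{-\Sigma}T_{x_0,x_2}\phi_{x_0}\big|\le\kappa|r(x_0,x_1)|+|r(x_1,x_2)| .$$
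Moreover $|\Sigma|\le\log\kappa$ and $|T_{x_0,x_2}\phi_{x_0}|\ge1/\kappa$. Two such walks with the same endpoints therefore satisfy
$$|\Sigma-\Sigma'|\le\kappa^3\sum_{\text{four steps}}|r|. \tag{12}$$

*One site.* Define $V_i(x)=\sum_a\mu_i(a)\,\omega(x^{i,a},x)$. If $x$ and $x'$ agree outside site $i$, then
$$\xi_i(x,x'):=\omega(x,x')-V_i(x')+V_i(x)=\sum_a\mu_i(a)\big[\omega(x^{i,a},x)+\omega(x,x')-\omega(x^{i,a},x')\big].$$
Apply (12) to the walks $(x^{i,a},x,x')$ and $(x^{i,a},x',x')$. After averaging, each of the three pairs in the bracket has the law of $(X,X^{(i)})$. Thus $\langle\xi_i^2\rangle_i\le C\mathcal E_i$.

*Two sites.* Let $E_i$ denote averaging over site $i$, and let $\nabla_i=I-E_i$. These are commuting orthogonal projections in $L^2(\mu)$, whose norm we write as $\Vert\cdot\Vert$. For $i\ne j$, let $X^{(ij)}$ carry both resampled letters. Then
$$\nabla_i\nabla_jh(X)=\mathbb E\big[h(X^{(ij)})-h(X^{(i)})-h(X^{(j)})+h(X)\,\big|\,X\big].$$
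Take $h=V_i-V_j$. Up to two terms $\pm\xi_i$ and two terms $\pm\xi_j$, the bracket equals
$$\big[\omega(X,X^{(j)})+\omega(X^{(j)},X^{(ij)})\big]-\big[\omega(X,X^{(i)})+\omega(X^{(i)},X^{(ij)})\big].$$
By (12) and Jensen's inequality, $\Vert\nabla_i\nabla_j(V_i-V_j)\Vert^2\le C(\mathcal E_i+\mathcal E_j)$.

*All sites.* We use the orthogonal decomposition of Efron and Stein (1981):
$$h=\sum_{I\subseteq\{1,\dots,D\}}h^I,\qquad h^I=\prod_{j\in I}\nabla_j\prod_{j\notin I}E_j\,h .$$
Set $V=\sum_{I\ne\emptyset}V_{\min I}^I$. Then
$$\sum_i\Vert\nabla_i(V-V_i)\Vert^2=\sum_{I\neq\emptyset}\sum_{i\in I}\Vert V^I_{\min I}-V^I_i\Vert^2\le\sum_{j<i}\Vert\nabla_i\nabla_j(V_j-V_i)\Vert^2\le CD\sum_i\mathcal E_i .$$
On pairs that agree outside site $i$, $\zeta$ is $\xi_i$ plus the increment of $V_i-V$. This increment has mean square $2\Vert\nabla_i(V-V_i)\Vert^2$. The lemma follows. ∎

For a positive function $g$ on $S_\tau$, define
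$$p_g(y|x)=\frac{P(x,y)g(y)}{\sum_{y'}P(x,y')g(y')},\qquad H(g)=\mathbb E\,\Big|\phi_X-\sqrt{p_g(\cdot|X)}\Big|^2 .$$

**Lemma A.6.** (Gluing) *Let $k=2+1/m_*$. There is a positive $g$ with $H(g)\le CN^2(CD^3F)^{1/k}$. If all sites are binary, then also $H(g)\le CN^2D^2F$.*

*Proof.* Fix $y\in S_\tau$. Let $\operatorname{pr}(a)=a/\max(1,|a|)$ be the projection onto the unit disc. For $c_y>0$, define
$$s_x(y)=c_y\,e^{-V(x)}\sqrt{P(x,y)},\qquad v(x)=\operatorname{pr}\big(\phi_x(y)/3,\ s_x(y)/3\big).$$

*Choice of $c_y$.* As $c_y\to0$, $v(x)\to(\phi_x(y)/3,0)$. As $c_y\to\infty$, $v(x)\to(0,1)$. By continuity we can fix $c_y$ so that $\mathbb Ev_1^2=\mathbb Ev_2^2=:\gamma$. Since $|v(x)|\ge\phi_x(y)/3$ and $\mathbb E\phi_X(y)^2=\Xi(y)$, we have $\gamma\ge1/(18N)$. With $W_y=\mathbb E\,vv^\top$,
$$\det W_y=(\gamma+\mathbb Ev_1v_2)(\gamma-\mathbb Ev_1v_2)\ge\frac{\mathbb E(v_1-v_2)^2}{36N}.$$

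If $s_x(y)\le2$, the projection is inactive and $|v_1-v_2|=|\phi_x(y)-s_x(y)|/3$. If $s_x(y)>2$, then $v_2\ge2v_1$ and $|v|\ge2/3$, so $v_2-v_1\ge2/(3\sqrt5)>1/4$. Hence
$$\mathbb E\min\big\{(\phi_X(y)-s_X(y))^2,1\big\}\le576\,N\det W_y. \tag{13}$$

*Almost monotonicity.* Let $x_i=y_i$, and let $x'$ differ from $x$ exactly at site $i$. By (4), the ratio $P^i(x'_i,b)/P^i(y_i,b)$ is less than $1$ for $b=y_i$ and at least $1$ for $b\ne y_i$. So the $y$-entry of $T_{x,x'}$ is its smallest diagonal entry, and
$$\ell:=e^{-\omega(x,x')}\sqrt{P(x',y)/P(x,y)}\le1 .$$
By the definitions of $r$ and $\zeta$,
$$\phi_{x'}(y)=\ell\,\phi_x(y)+r(x,x')(y),\qquad s_{x'}(y)=\ell\,e^{\zeta(x,x')}s_x(y).$$

The map $\operatorname{pr}$ is $1$-Lipschitz, and $\operatorname{pr}(\ell a)$ lies on the segment from $0$ to $\operatorname{pr}(a)$. Its derivative at $a$ has norm at most $1/\max(1,|a|)$, so each curve $\theta\mapsto\operatorname{pr}(a_1,e^\theta a_2)$ has speed at most $1$. In the notation of Lemma A.3, these three facts give
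$$e_i(x')\le|r(x,x')|+|\zeta(x,x')| .$$
The pair $(X^{i,y_i},X)$ has the law of $(X,X^{(i)})$ conditioned on $X_i=y_i$, an event of probability at least $1/\kappa$. By Lemmas A.4 and A.5,
$$\eta\le2\kappa\,\langle|r|^2+\zeta^2\rangle\le CD^2F .$$
Lemma A.3 now gives $(\det W_y)^k\le CD^3F$ in general, and $\det W_y\le CD^2F$ for binary sites.

*Conclusion.* Put $g(y)=c_y^2$, so that $\hat s_x=\sqrt{p_g(\cdot|x)}$. We have
$$|\phi_x-\hat s_x|^2\le4\sum_y\min\big\{(\phi_x(y)-s_x(y))^2,1\big\}.$$
This is immediate if some term of the sum equals $1$, and it follows from (10) otherwise. Since $|S_\tau|\le N$, (13) gives $H(g)\le2304N^2\max_y\det W_y$. ∎

**Lemma A.7.** (Return to KL) *For every positive $g$, we have $K\le CD\,H(g)$.*

*Proof.* Normalize $\sum_yg(y)=1$ and write $H=H(g)$. Recall that $\kappa^{-D}\le P\le1$. Let
$$\Xi_g(y)=\mathbb E\,p_g(y|X),\qquad Z=\{y:\Xi_g(y)<\Xi(y)/4\}.$$
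The triangle inequality in $L^2(\mu)$ gives $\sum_y(\sqrt{\Xi(y)}-\sqrt{\Xi_g(y)})^2\le H$, so $\Xi(Z)\le4H$.

Set $g'=g+\kappa^{-D}\,\Xi\,\mathbf 1_Z$. Then $p_{g'}(\cdot|x)$ is a mixture of $p_g(\cdot|x)$ with another distribution, whose weight is at most $\Xi(Z)$. Thus
$$\sum_y\big(\sqrt{p_{g'}}-\sqrt{p_g}\big)^2\le\sum_y|p_{g'}-p_g|\le8H,$$
and therefore $H(g')\le18H$.

Since $\Xi_g\le\kappa^Dg$, we have $g'\ge\kappa^{-D}\Xi/4$ on all of $S_\tau$. Also $\sum_y g'(y)\le2$, so $p_{g'}(y|x)\ge\kappa^{-2D}\Xi(y)/8$. On the other hand, $\pi(y|x)\le\Xi(y)/\mu(x)\le\kappa^D\Xi(y)$. Apply Lemma A.2(i) with $\sigma(x,y)=\mu(x)p_{g'}(y|x)$, and then (5):
$$K\le\big(2+\log(8\kappa^{3D})\big)H(g')\le CD\,H .\qquad∎$$

*Proof of Theorem 4.2.* Apply the lemmas to the coupling of $\Lambda^{(2n)}$. By Lemma A.1(ii), $F\le K_n-K_{n+1}$.

For binary sites, Lemmas A.6 and A.7 give $K_n\le CN^2D^3(K_n-K_{n+1})$. Theorem 3.3 gives $K_0\le D\log\kappa$. This proves (a).

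In general, since $k\ge4$, the same lemmas give $K_n^k\le G^k(K_n-K_{n+1})$ with $G=CN^2D^2$. As long as $K_{n+1}>\varepsilon$,
$$\frac1{K_{n+1}}-\frac1{K_n}\ge\frac{K_n-K_{n+1}}{K_n^2}\ge\frac{\varepsilon^{k-2}}{G^k}.$$
Hence $K_n>\varepsilon$ forces $n<G^k\varepsilon^{1-k}\le(G/\varepsilon)^k$. This proves (b). ∎

### A.6 Proof of Theorem 5.1

#### A.6.1 Dependence on the dimension

Constants in this part depend only on $\tau$. Use the alphabet $\{\pm1\}$, and let $\Xi$ be uniform on the two points $(1,1,\dots,1)$ and $(1,-1,\dots,-1)$.

Put $D'=D-1$ and $S(x)=\sum_{i\ge2}x_i$. Let $\chi(x)=1$ if $S(x)\ge0$, and $\chi(x)=-1$ otherwise. Consider the event
$$G=\{X_0^1=\chi(X_\tau)\},$$
where $X_t^1$ is the first site at time $t$. The two targets share their first letter, so $\pi^{\rm SB}(y|x)$ does not depend on $x_1$. Hence $\pi^{\rm SB}(G)=1/2$. We start IMF from the coupling with $\pi^{(0)}(G)=1$.

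We claim that every coupling $\pi$ satisfies
$$|M(G)-\Lambda(G)|=O\big(\sqrt{(\log D)/D}\big). \tag{14}$$

Given the endpoints $(x,y)$, the sites of $X_t$ are independent under $\Lambda$, with means
$$\frac{\sinh(\tau-t)}{\sinh\tau}\,x_i+\beta_t\,y_i,\qquad \beta_t=\frac{\sinh t}{\sinh\tau}.$$
Suppose $\beta_tD'\ge8$. By Hoeffding's inequality, $|S(X_0)|\le\beta_tD'/4$ except with probability $2e^{-\beta_t^2D'/32}$. In that case the conditional mean of $S(X_t)$ has absolute value at least $3\beta_tD'/4$. A second application of Hoeffding's inequality gives
$$\Lambda_t(|S|\le2)\le3e^{-\beta_t^2D'/32}.$$
Choose $t_0$ with $\beta_{t_0}=8\sqrt{(\log D')/D'}$. Then $t_0=O(\sqrt{(\log D)/D})$, and $\Lambda_t(|S|\le2)=O(D^{-2})$ for $t\ge t_0$.

For neighboring states $z,z'$, formula (6) gives $J_t(z,z')=O(\Lambda_t(z)+\Lambda_t(z'))$. To see this, compare $P_{t:\tau}(z',y)$ with $P_{t:\tau}(z,y)$ when $t\le\tau/2$, and compare $P_{0:t}(x,z)$ with $P_{0:t}(x,z')$ when $t\ge\tau/2$. Two bounds follow under both $\Lambda$ and $M$:

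- The first site jumps during $[0,t_0]$ with probability $O(t_0)$.
- The value $\chi(X_t)$ changes during $[t_0,\tau]$ with probability $O(1/D)$, because such a jump has both ends in $\{|S|\le2\}$.

Outside these two events, $G$ coincides with $\{X^1_{t_0}=\chi(X_{t_0})\}$. Since $M_{t_0}=\Lambda_{t_0}$, this proves (14).

By (14), $\Lambda^{(2n)}(G)\ge3/4$ for $n\le c\sqrt{D/\log D}$. Pinsker's inequality then gives $K_n\ge1/8$. ∎

#### A.6.2 Dependence on the dataset

We construct a target point whose initial states fall into two almost disconnected groups. Below, $c>0$ is an absolute constant that may decrease from line to line.

*Construction.* Use the alphabet $\{0,1\}$, with $D=2L$ and $L=100j$ for a large integer $j$. Put $q=(1-\alpha)/(1+\alpha)$, so that $P(x,y)=(\frac{1+\alpha}2)^Dq^{d(x,y)}$. Fix $\tau$ so small that $q^{1/5}\le16^{-200}$. Then $8^Dq^{j/5}\le2^{-D}$.

Let $a(x)$ and $b(x)$ count the ones in the two halves of $x$. Define
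$$B=\{a=b=j\},\qquad g=\mathbf 1_{\{0\}}+q^j\mathbf 1_B .$$
Let $\Xi$ be the second marginal of $\Gamma(x)p_g(y|x)$. By (2), this coupling is $\pi^{\rm SB}$. Every atom of $\Xi$ has mass at least $2^{-D}q^{D+j}$, so we may take $N\le e^{c'D}$.

Put
$$w(x)=p_g(0|x),\qquad s=\operatorname{sign}(a-b)\in\{0,\pm1\},\qquad \psi=\min(a,j)+\min(b,j).$$
Since $d(x,B)=|a-j|+|b-j|$, we have $j+d(x,B)-d(x,0)=3j-2\psi(x)$. Therefore
$$q^{3j-2\psi}\le\frac{1-w}{w}\le2^Dq^{3j-2\psi}. \tag{15}$$
In particular $w\ge1/2$ on $\{b=0\}$, so $\Xi(0)\ge2^{-L-1}$.

Let $t=\tau/2$, and define
$$h=s(X_0)\big(\mathbf 1_{X_\tau=0}-w(X_0)\big),\qquad \tilde h=s(X_t)\mathbf 1_{\psi(X_t)\le1.4j}-s(X_0)w(X_0).$$
With expectations taken under $\mathbb P^{\rm SB}$, we claim that
$$\mathbb E(h-\tilde h)^2\le e^{-cD}\,\mathbb Eh^2,\qquad \mathbb Eh^2>0. \tag{16}$$

*Upper bound on $\mathbb E(h-\tilde h)^2$.* Both half-time kernels are at most $q^{d(\cdot,\cdot)}$. Hence
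$$\mathbb P^{\rm SB}_{0,t,\tau}(x,z,y)\le\frac{q^{d(x,z)+d(z,y)}g(y)}{\max\{q^{d(x,0)},\,q^{j+d(x,B)}\}}.$$
By the triangle inequality, this is at most $q^{3j-2\psi(z)}$ for $y\in B$, and at most $q^{2\psi(x)-3j}$ for $y=0$. Summing over at most $8^D$ triples shows that each of the events
$$G_1=\{X_\tau\in B,\ \psi(X_t)\le1.4j\},\qquad G_2=\{X_\tau=0,\ \psi(X_0)\ge1.6j\}$$
has probability at most $2^{-D}$. By Hoeffding's inequality, $G_3=\{a(X_0)\le5j,\ b(X_0)\le5j\}$ has probability at most $e^{-0.81L}$. All three probabilities are at most $e^{-cD}\Xi(0)$.

On $\{X_\tau\in B\}\setminus G_1$ we have $h=\tilde h$. On $\{X_\tau=0\}\setminus(G_2\cup G_3)$, one count of $X_0$ exceeds $5j$ and the other is below $0.6j$. By symmetry, say $a(X_0)>5j$.

Given these endpoints, the sites of $X_t$ are independent. A site equals $1$ with probability $1/2$ if it started at $1$, and with probability at most $q^2$ if it started at $0$. So $a(X_t)$ has mean at least $2.5j$, and $b(X_t)$ has mean at most $0.35j$. By Hoeffding's inequality, $b(X_t)\le0.4j<a(X_t)$ except with conditional probability $e^{-cD}$, and in that case $h=\tilde h$.

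Since $|h-\tilde h|\le2$, we conclude that $\mathbb E(h-\tilde h)^2\le e^{-cD}\Xi(0)$.

*Lower bound on $\mathbb Eh^2$.* We have $\mathbb Eh^2=\mathbb E_\Gamma[s^2w(1-w)]$. By (15), the set $U=\{w>1/2\}$ lies in $\{\min(a,b)<j\}$, so $\Gamma(U)\le1/2$ for large $j$.

A set containing at most half of the cube has at least as many boundary edges as points (Harper, 1964). So at least $|U|/D$ points outside $U$ are adjacent to $U$. At those points $w\ge q^2/2$, because $w$ changes by a factor of at most $q^{-2}$ along an edge. Thus
$$\Xi(0)\le\Gamma(U)+\mathbb E_\Gamma[w\mathbf 1_{U^c}]\le\Big(\frac{2D}{q^2}+1\Big)\mathbb E_\Gamma[w\mathbf 1_{U^c}]\le\Big(\frac{4D}{q^2}+2\Big)\mathbb E_\Gamma[w(1-w)].$$
The event $\{X_\tau=0,\ s(X_0)=0\}$ lies in $G_2\cup G_3$, so $\mathbb E_\Gamma[w\mathbf 1_{s=0}]\le e^{-cD}\Xi(0)$. Hence $\mathbb Eh^2\ge c\,\Xi(0)/D$, which proves (16).

*The slow coupling.* For small $\theta>0$, let $\pi=(1+\theta h)\pi^{\rm SB}$. Its first marginal is $\Gamma$ because $\mathbb E[h|X_0]=0$.

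The function $\mathbb E[h|X_\tau=y]$ is invariant under permutations within each half, so it is constant on $B$. It changes sign when the halves are exchanged, so it vanishes on $B$ and at $0$. The second marginal of $\pi$ is therefore $\Xi$.

The variable $\tilde h$ is a sum of functions of single times, so $\mathbb E_M\tilde h=\mathbb E_\Lambda\tilde h$. Fix $D$ and let $\theta\to0$. The variational formula for KL divergence gives
$$D_{\rm KL}(M\Vert\mathbb P^{\rm SB})\ge\theta\,\mathbb E_\Lambda\tilde h-\log\mathbb Ee^{\theta\tilde h}\ge\theta^2\Big(\mathbb Eh\tilde h-\tfrac12\mathbb E\tilde h^2\Big)+O(\theta^3).$$
Also $K=\frac{\theta^2}2\mathbb Eh^2+O(\theta^3)$. By Lemma A.1(ii) and (16),
$$F\le\tfrac{\theta^2}2\mathbb E(h-\tilde h)^2+O(\theta^3)\le(e^{-cD}+o(1))K .$$

Start IMF from $\pi$, and let $\pi'=M_{0,\tau}$ be the next coupling. By (5) and data processing, $|\sqrt{\pi'}-\sqrt\pi|^2\le F$. Both $\pi$ and $\pi'$ tend to $\pi^{\rm SB}$ as $\theta\to0$. For couplings $\rho\to\pi^{\rm SB}$, Taylor expansion gives
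$$D_{\rm KL}(\rho\Vert\pi^{\rm SB})=(2+o(1))\,\big|\sqrt\rho-\sqrt{\pi^{\rm SB}}\big|^2 .$$
The triangle inequality now yields $\sqrt{K_1/K_0}\ge1-\sqrt{2e^{-cD}}-o(1)$. Taking $\theta$ small and decreasing $c$ proves (b). ∎
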